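# FINDING SECOND-ORDER STATIONARY POINTS OF MINIMAX PROBLEMS WHEN THE HESSIAN'S LIPSCHITZ CONSTANT GROWS AT AN ARBITRARY RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of gradient calls needed to find a second-order stationary point of a nonconvex minimax problem whose smoothness constants grow with the gradient norm. The known accelerated guarantee assumes strong concavity and affine growth, and it evaluates the smoothness constants at the largest gradient on a sublevel set. We replace strong concavity by the Polyak–Łojasiewicz inequality. We also let the Lipschitz constant $\rho(t)$ of the Hessian at gradient level $t$ be any nondecreasing function, possibly infinite. For a fixed condition number $\kappa$, gradient smoothness $\ell$ and sufficiently large initial gap $\Delta$, the complexity is

$$\Delta\cdot\sup_{t\ge\epsilon}\min\{\ell^{1/2}\rho(t)^{1/4}t^{-7/4},\ \ell t^{-2}\},$$

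up to one logarithm of the dimension and additive terms independent of $\epsilon$. In particular, the rate $\epsilon^{-7/4}$ needs a Lipschitz Hessian only where the gradient is $O(\epsilon^{7/8})$, and the exponent $7/8$ is sharp. Under affine growth our leading term is $\kappa^{7/8}\ell^{1/2}\rho_0^{1/4}\Delta\epsilon^{-7/4}\log n$. It contains neither the growth coefficients nor any factor $\log(1/\epsilon)$.

## 1 INTRODUCTION

Adversarial training, generative modelling and robust learning all lead to problems of the form

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^d}f(x,y).\tag{1}$$

The primal function $\Phi(x)=\max_yf(x,y)$ is usually nonconvex, so a point with small gradient may be a saddle. One therefore looks for a second-order stationary point (SOSP), where $\nabla^2\Phi$ is also nearly positive semidefinite.

Suppose that $f$ is $\mu$-strongly concave in $y$, with condition number $\kappa$. If its gradient and Hessian are Lipschitz, Yang et al. (2023) find an SOSP with $\tilde O(\kappa^{7/4}\epsilon^{-7/4})$ gradient calls. Anonymous (2025) allows the two Lipschitz constants to grow as $\ell+\ell_1\|\nabla f\|$ and $\rho_0+\rho_1\|\nabla f\|$, block by block. Theorem 4.3 of that paper states the rate $O(\epsilon^{-7/4}\log n)$ for its algorithm, ANCGDA. With the parameter choices written out, the count is of order

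$$\sqrt{\mathcal L_y/\mu}\;\mathcal L^{1/2}\rho_\Phi^{1/4}\,\Delta\,\epsilon^{-7/4}\log(1/\epsilon)\log(n/\epsilon).$$

For equal block constants, $\mathcal L_y\ge\ell$, $\mathcal L\gtrsim\kappa\ell+\kappa^2\ell_1^2\Delta$ and $\rho_\Phi\gtrsim\kappa^3\rho_0+\kappa^2\rho_1\ell_1\Delta$. Thus the steep parts of the objective multiply the leading term. They also weaken the curvature tolerance $\sqrt{\rho_\Phi\epsilon}$. We show that neither loss is necessary.

**Contributions.**

- We give a gradient method for an arbitrary growth profile $\rho(\cdot)$ (Theorem 4.3). The inner problem may be nonconcave and may have many maximizers.
- For fixed $\kappa$, we show that the method is optimal for every profile, up to a factor $\log n$ and additive terms independent of $\epsilon$ (Theorem 4.5). This identifies the threshold $\epsilon^{7/8}$.
- Under the assumptions of Anonymous (2025), the leading term becomes $\kappa^{7/8}\ell^{1/2}\rho_0^{1/4}\Delta\epsilon^{-7/4}\log n$ as $\epsilon\to0$, and the curvature tolerance becomes $O(\sqrt{\kappa^{3/2}\rho_0\epsilon})$ (Corollary 4.4). The method returns a single point, whereas the earlier theorem guarantees that some iterate is an SOSP.

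## 2 RELATED WORK

**Nonconvex minimax optimization.** Luo et al. (2022) find SOSPs of $\Phi$ by cubic regularization. Wang et al. (2024) find first-order stationary points with $\tilde O(\kappa^{5/4}\epsilon^{-7/4})$ gradients. Two recent papers on Hessian-based methods, both for Lipschitz strongly concave problems, contain ideas that we use.

Q. Zhou et al. (2026) show that the Moreau envelope of $\Phi$ has Hessian Lipschitz constant $O(\kappa^{3/2}\rho)$, against $O(\kappa^3\rho)$ for $\Phi$ itself. The same scale underlies our factor $\kappa^{7/8}$, which is the factor their bound suggests for an accelerated method on the envelope. Ma et al. (2026) minimize $f+\frac\beta2\|\nabla_yf\|^2$ with a model that omits third derivatives. Our potential is a variant that penalizes both partial gradients.

For the Polyak–Łojasiewicz (PL) condition and its error bound, see Karimi et al. (2016). Nouiehed et al. (2019) prove differentiability of $\Phi$ under this condition, and Rebjock & Boumal (2024) describe the Hessian at PL optima.

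Table 1: Leading terms of gradient complexities, with $\ell,\rho_0,\Delta$ suppressed. The starred bound carries a further factor that grows with $\ell_1,\rho_1,\Delta$. The function $\mathcal C$ is defined in (6).

| Method | Inner problem | Profile $\rho(t)$ | SOSP | Complexity |
|---|---|---|---|---|
| Yang et al. (2023) | strongly concave | constant | ✓ | $\tilde O(\kappa^{7/4}\epsilon^{-7/4})$ |
| Wang et al. (2024) | strongly concave | constant | × | $\tilde O(\kappa^{5/4}\epsilon^{-7/4})$ |
| Anonymous (2025) | strongly concave | affine | ✓ | $\tilde O(\kappa^{7/4}\epsilon^{-7/4})^*$ |
| **This paper** | PL | affine | ✓ | $O(\kappa^{7/8}\epsilon^{-7/4}\log n)$ |
| **This paper**, fixed $\kappa$ | PL | arbitrary | ✓ | $O(\mathcal C(\epsilon)\log n)$ and $\Omega(\mathcal C(\epsilon))$ |

**Generalized smoothness.** The affine condition is due to J. Zhang et al. (2020). Xian et al. (2024) study it in minimax problems, and Xie et al. (2024) introduce its second-order version. Cao et al. (2025) escape saddles with first-order methods under self-bounding conditions. Davis et al. (2022) analyze a perturbed gradient method, without acceleration, when the Hessian is Lipschitz only near points of small gradient.

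**Minimization.** Combining Newton-type steps with randomized curvature search is a standard route to $\tilde O(\epsilon^{-7/4})$ (Agarwal et al., 2017; Royer et al., 2020). C. Zhang & Li (2021) reduce the dimension factor to $\log n$. The exponent $7/4$ is optimal for deterministic methods (D. Zhou, 2026) and for randomized ones (H. Zhang et al., 2026). One case of our lower bound reuses the latter construction. The other uses the random rotation technique of Carmon et al. (2020).

## 3 PRELIMINARIES

Throughout, $f$ is $C^2$, $u=(x,y)$, and norms are Euclidean or operator norms. A gradient call returns $\nabla f(u)$ exactly, and arithmetic is exact. Unless stated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide numerical constants only.

**Definition 3.1** *The function $f$ is $(\ell,\ell_1)$-smooth if, everywhere,*
$$\|\nabla^2_{xx}f\|\le\ell+\ell_1\|\nabla f\|,\qquad\|\nabla^2_{xy}f\|,\ \|\nabla^2_{yy}f\|\le\ell+\ell_1\|\nabla_yf\|.$$

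**Definition 3.2** *A nondecreasing $\rho:(0,\infty)\to(0,\infty]$ is a Hessian profile of $f$ if, for every $t$, the map $\nabla^2f$ is $\rho(t)$-Lipschitz along each segment contained in $\{\|\nabla f\|<t\}$.*

**Definition 3.3** *The function $f$ is $\mu$-PL in $y$ if $\Phi(x)=\sup_yf(x,y)$ is finite and $\|\nabla_yf\|^2\ge2\mu(\Phi-f)$ everywhere.*

**Remark.** Assumption 4.1 of Anonymous (2025) implies all three conditions. Take $\ell,\ell_1,\rho_0,\rho_1$ to be the largest of the corresponding block constants. Differentiating the gradient conditions gives Definition 3.1. Cutting a segment into short pieces gives the profile $\rho(t)=2(\rho_0+\rho_1t)$. Strong concavity implies PL.

**Definition 3.4** *A point $x$ is an $(\epsilon,\epsilon')$-SOSP if $\|\nabla\Phi(x)\|\le\epsilon$ and $\nabla^2\Phi(x)\succeq-\epsilon'I$.*

## 4 THEORETICAL ANALYSIS

### 4.1 MAIN CHALLENGES

The accelerated rate comes from steps of length about $\sqrt\epsilon$. A generic step of this length raises the gradient to $\sqrt\epsilon$, where we may have no control of the Hessian. We need long steps that change the gradient very little. A direction of strongly negative curvature admits no such step, so it must be found at a correspondingly small cost.

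The inner problem causes a second difficulty. Without concavity, accelerated ascent has no global guarantee, and even with concavity an accurate inner solve costs a factor $\log(1/\epsilon)$. In the main phase we instead move $x$ and $y$ together, using a preconditioner that needs only constant accuracy.

### 4.2 ALGORITHM DESIGN

Let $\kappa=\ell/\mu$ and $\bar\rho(t)=\kappa^{3/2}\rho(4\sqrt\kappa\,t)$. The parameters $G$ and $M$ are given in Theorem 4.3, and $c>0$ is a sufficiently small numerical constant. We work with

$$F(u)=\eta^{-2}f(\eta Du),\qquad D=\operatorname{diag}\big((200\ell)^{-1/2}I_n,\ 100\mu^{-1/2}I_d\big),\qquad\eta=c/\sqrt{200M}.$$

Its primal function is $\hat\Phi$, and its gap is at most $\hat\Delta=\Delta/\eta^2$. Let $a_*$ be the largest integer power of two not exceeding $(\bar\rho(\epsilon)\epsilon/\ell^2)^{1/8}/100$. Set

$$\tau=\frac Gc\sqrt{\frac M\ell},\qquad\delta_0=\frac{c\,\delta}{a_*^2\hat\Delta},\qquad\pi_0=\frac{\log4n}{\log(2n/\delta_0)}.$$

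All filters are Fejér polynomials. For $k\ge2$, define

$$R_k(\sin^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^2,\qquad p_k(t)=\frac{1-R_k(t)}t.$$

At the current point, write $g=\nabla F(u)$. Hessian-vector products are replaced by gradient differences. By Lemma A.3, these are exact products with a symmetric matrix $H=\begin{pmatrix}A&B\\B^\top&-C\end{pmatrix}$ close to $\nabla^2F(u)$.

Let $T=I+C+B^\top B$, $\Lambda=3\cdot10^4\kappa$ and $k_0=\lceil150\sqrt\Lambda\rceil$. The preconditioner $W$ maps $v$ to $s$, where

$$s_y=\Lambda^{-1}p_{k_0}(T/\Lambda)(B^\top v_x-v_y),\qquad s_x=v_x-Bs_y.$$

Put

$$Z=(I+H)W,\qquad b=Z^\top g,\qquad Q=W^\top(H+H^2)W=Z^\top HW.$$

A product with $W$, $W^\top$ or $Q$ costs $O(\sqrt\kappa)$ gradient calls. The quadratic $b^\top v+\frac12v^\top Qv$ models the change of the potential

$$P=F+\tfrac12\|\nabla F\|^2$$

under the step $Wv$. All these objects are recomputed whenever $u$ changes. We call $v$ *accurate at scale $\gamma$* if

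$$\|b+Qv\|\le36\gamma\|v\|,\quad v^\top(b+Qv)\le0,\quad b^\top v\le-6\gamma\|v\|^2,\quad\|Qv\|\le\|b\|.\tag{2}$$

**Algorithm 1: Main loop.** Apply Reset to the initial point. Then repeat:

1. If $\|g\|>\tau$, apply Reset.
2. Else, if $\|g\|>1$, set $u\leftarrow u-W\bar g/100$, where $\bar g=(\min\{1,100/\|g_x\|\}g_x,\ g_y)$. *(clipped step)*
3. Else, apply Sweep.

**Algorithm 2: Sweep.** Start at level $a=1$. Repeat the following *round*, with $\gamma=a^4$:

1. If Search$(\gamma,1/2)$ returns $(e,\nu)$, take $v=\pm\nu^{-3/4}e$ with $b^\top v\le0$, and return $u+Wv$. *(curvature step)*
2. Else, if $a>a_*$, let $k=2a^{-2}$, $r=a^{-3}/400$ and $v=-p_k(Q/24)b/24$.
   - If (2) holds and $\|v\|\ge r$, return $u+rWv/\|v\|$. *(long step)*
   - If (2) holds and $\|v\|<r$, set $u\leftarrow u+Wv$ and $a\leftarrow a/2$. *(short step)*
3. Else, with probability $\pi_0$, run Search$(8\gamma,\delta_0)$. If it is run and fails, repeat $u\leftarrow u-W(0,g_y)$ a total of $\lceil\log_2\kappa\rceil$ times. Then halt and output $x$ in the original coordinates.

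**Algorithm 3: Search$(\gamma,p)$.** Here $c_1$ is a large numerical constant.

1. Draw $\xi$ uniformly from the unit sphere of $\mathbb R^n$, and let $z=W^\top(\xi,0)$.
2. For $k=2,4,8,\dots$, normalize $R_k(Q/24)z$, if nonzero, to a unit vector $e$, and put $\nu=-e^\top Qe$. Return $(e,\nu)$ as soon as $\nu\ge\gamma/4$ and $\|Qe\|\le8\nu$.
3. Fail once a value $k\ge c_1\gamma^{-1/2}\log(2n/p)$ has been tried without success.

**Algorithm 4: Reset** (in the original coordinates). Let $\sigma=G/(40\kappa)$. An *ascent* is the update $y\leftarrow y+\nabla_yf/(2\ell+2\ell_1\|\nabla_yf\|)$.

1. Ascend until $\|\nabla_yf\|\le\sigma$.
2. If $\|\nabla_xf\|>G/4$, set $x\leftarrow x-(\sigma/\ell)\nabla_xf/\|\nabla_xf\|$ and go to Line 1.
3. Ascend until $\|\nabla_yf\|\le\sigma/\tau$, and return.

### 4.3 MAIN RESULTS

**Assumption 4.1** *The function $f$ is $(\ell,\ell_1)$-smooth, has Hessian profile $\rho$, and is $\mu$-PL in $y$ with $0<\mu\le\ell$. Moreover $\Phi(x_0)-\inf\Phi\le\Delta$.*

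The first lemma shows that Definition 3.4 is meaningful even when maximizers are not unique.

**Lemma 4.2** *Under Assumption 4.1, the following hold.*

1. *For every $(x,y)$, some maximizer $y^*$ of $f(x,\cdot)$ satisfies $\|y-y^*\|\le\|\nabla_yf(x,y)\|/\mu$. If $3\kappa\ell_1\|\nabla_yf(x,y)\|<\ell$, each partial gradient changes by at most $2\kappa\|\nabla_yf(x,y)\|$ along the segment from $y$ to $y^*$.*
2. *At a maximizer, write $A=\nabla^2_{xx}f$, $B=\nabla^2_{xy}f$ and $C=-\nabla^2_{yy}f$. The spectrum of $C$ lies in $\{0\}\cup[\mu,\ell]$, and $\ker C\subset\ker B$.*
3. *The function $\Phi$ is $C^2$, with $\nabla\Phi=\nabla_xf$ and $\nabla^2\Phi=A+BC^\dagger B^\top$ at any maximizer.*

Let $\Delta_y=\Phi(x_0)-f(x_0,y_0)$. The cost of initialization is

$$N_0=\ell_1\sqrt{\Delta_y/\mu}+\kappa\log(2+\Delta_y/\Delta).$$

**Theorem 4.3** *Let Assumption 4.1 hold and let $\delta\in(0,1)$. Suppose that $\bar\rho(\epsilon)\epsilon\le\ell^2$ and $\epsilon^3\le\bar\rho(\epsilon)\Delta^2$. Choose any $0<G\le\min\{\ell/(4\sqrt\kappa\ell_1),\sqrt{\ell\Delta}\}$ with $\bar\rho(G)<\infty$, and put*

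$$M=\sup_{\epsilon\le t\le G}\frac{\ell^{1/2}\bar\rho(t)^{1/4}}{t^{7/4}}+\frac{\bar\rho(G)^2}{\ell^3}+\frac\ell{G^2},\tag{3}$$

*where an empty supremum is zero. With probability at least $1-\delta$, Algorithm 1 outputs an $(\epsilon,\sqrt{\bar\rho(\epsilon)\epsilon})$-SOSP. Its expected number of gradient calls is*

$$O\Big(\sqrt\kappa\,M\Delta\log\frac{2n}\delta+\frac{\kappa^2\ell\Delta}{G^2}+N_0\Big).\tag{4}$$

To obtain a deterministic budget, restart whenever a run exceeds twice the bound (4). By Markov's inequality, $O(\log(2/\delta))$ runs give failure probability $O(\delta)$.

**Corollary 4.4** *Under the hypotheses of Theorem 4.3, a suitable $G$ gives $O(S\log(2n/\delta)+N_0)$ expected calls, with $S$ as follows.*

*(a) If $\rho(t)=2(\rho_0+\rho_1t)$, then*

$$S=\frac{\kappa^{7/8}\ell^{1/2}(\rho_0+\sqrt\kappa\rho_1\epsilon)^{1/4}\Delta}{\epsilon^{7/4}}+\frac{(\kappa^3\ell_1^2+\kappa^{13/4}\rho_1)\Delta}\ell+\kappa^2.\tag{5}$$

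*(b) If $\rho(t)=\rho_0$ for $t\le t_0$ and $\rho(t)=\infty$ otherwise, then*

$$S=\frac{\kappa^{7/8}\ell^{1/2}\rho_0^{1/4}\Delta}{\epsilon^{7/4}}+\kappa^3\Delta\Big(\frac\ell{t_0^2}+\frac{\ell_1^2}\ell\Big)+\kappa^2.$$

*(c) For any profile, $S=\Delta\,\mathcal C(\epsilon)+\Delta\ell_1^2/\ell+1$ up to a factor depending only on $\kappa$, where*

$$\mathcal C(\epsilon)=\sup_{t\ge\epsilon}\min\{\ell^{1/2}\rho(t)^{1/4}t^{-7/4},\ \ell t^{-2}\}.\tag{6}$$

**Theorem 4.5** *Fix $\ell,\ell_1,\mu$, a profile $\rho$ and $t\ge\epsilon$. Let $\Delta$ exceed a sufficiently large numerical multiple of $\max\{t^{3/2}\rho(t)^{-1/2},t^2/\ell\}$. Suppose that a randomized algorithm using values and gradients finds $x$ with $\|\nabla\Phi(x)\|\le\epsilon$, with probability at least $2/3$, on every instance of Assumption 4.1 in every dimension. Then its worst-case number of calls is*

$$\Omega\big(\Delta\min\{\ell^{1/2}\rho(t)^{1/4}t^{-7/4},\ \ell t^{-2}\}\big).$$

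Choosing $t$ to nearly attain (6) matches the leading term of Corollary 4.4(c) for large enough $\Delta$. In case (b), with $t_0\ge\epsilon$ and the other parameters fixed, the complexity is $\epsilon^{-7/4}+t_0^{-2}$ up to the logarithm. The accelerated rate therefore holds precisely down to $t_0\asymp\epsilon^{7/8}$.

### 4.4 PROOF SKETCH

At level $a$, the gradient has norm at most $a$, and the Hessian's Lipschitz constant is a small multiple of $a^7$. A polynomial of degree about $a^{-2}$ resolves curvature $a^4$. It gives a step of length about $a^{-3}$ that keeps the gradient $O(a)$ and lowers $P$ by about $a^{-2}$. Thus, up to the logarithm, every product with $Q$ earns a constant decrease, whatever the level. The following lemmas make this precise, and the appendices prove them.

#### 4.4.1 CONTROL OF THE PRECONDITIONER

Call $u$ *admissible* if $\|g\|\le\tau$ and $\|g_y\|\le100$.

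**Lemma 4.6** *At an admissible point, the singular values of $Z$ lie in $[1/4,6]$, and*
$$\|W\|\le2,\qquad\|HW\|\le4,\qquad\|Q\|\le24,\qquad\|HWv\|\le4\|Qv\|\ \text{ for all }v.$$
*If $v_y$ is a multiple of $g_y$, then $\|Zv-v\|\le0.13\|v\|$ and $\|(HWv)_y-v_y\|\le0.05\|v\|$.*

#### 4.4.2 MONOTONIC DESCENT

**Lemma 4.7** *A clipped step from an admissible point lowers $P$ by at least $1/500$ and keeps $\|g_y\|\le100$. In a round at level $a$ with $\|g\|\le a$:*

1. *A curvature step lowers $P$ by at least $\nu^{-1/2}/4$, and a long step by at least $a^{-2}/400^2$. Both end with $\|g\|\le100$.*
2. *A short step does not increase $P$. It ends with $\|g\|\le a/2$ and changes $\nabla^2F$ by at most $\gamma/8$.*

**Lemma 4.8** *Reset ends at an admissible point with $\|g\|\le\tau/2$ and does not increase $\Phi$. Suppose that it starts with $\|g\|>\tau$ and $\|g_y\|\le100$, and that it lowers $\hat\Phi$ by $d$. Then it lowers $P$ by at least $d+\tau^2/8$ and uses $O(\kappa^2+\tau^2+\kappa^2d/\tau^2)$ calls. The initial Reset uses $O(N_0+\tau^2+\kappa^2\hat\Delta/\tau^2)$ calls.*

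#### 4.4.3 ESCAPING SADDLE POINTS

Let $H_0=\nabla^2F(u)$, and let $W_0,Z_0,Q_0$ be the matrices built from $H_0$. Put $\lambda=\max\{0,-\lambda_{\min}(Q_0)\}$.

**Lemma 4.9** *Let $a\in[a_*,1]$, $\|g\|\le a$, $\lambda\ge\gamma'\ge a^4$ and $p\in[\delta_0,1/2]$. Then Search$(\gamma',p)$ succeeds with probability at least $1-p$. For $p=1/2$, it uses $O(\lambda^{-1/2}\log4n)$ products in expectation.*

**Lemma 4.10** *If the algorithm halts in a round with $\lambda<8a_*^4$, its output is an $(\epsilon,\sqrt{\bar\rho(\epsilon)\epsilon})$-SOSP.*

## 5 CONCLUSION

For fixed $\kappa$, the function $\mathcal C(\epsilon)$ describes the cost of any growth of the Hessian's Lipschitz constant. Under affine growth, the steep parts of the objective contribute only lower-order terms, and concavity is not needed. We have not proved that the powers of $\kappa$ or the factor $\log n$ are optimal. The method needs the problem parameters and exact gradients, and we report no experiments.

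## A TECHNICAL LEMMAS

Throughout the appendices,
$$m=10^4,\qquad\Gamma=\sqrt{\ell/M},\qquad c'=10^5\,200^7c,\qquad\omega=c'a_*^6\delta_0/\sqrt n.$$
The constant $c$ is chosen last, so $c'$ is as small as any numerical inequality below requires.

**Lemma A.1** *Let $k\ge2$.*

1. *On $[0,1]$, we have $0\le R_k\le1$ and $tR_k(t)\le k^{-2}$.*
2. *On $[-k^{-2},1]$, we have $0\le R_k\le2$ and $k^2R_k/6\le p_k\le k^2$.*
3. *On $(-\infty,0]$, $R_k$ is nonincreasing and at least $1$. For $0<\lambda\le24$,*
$$R_k(-\lambda/32)\ge(5/4)^{\lfloor k\sqrt\lambda/22\rfloor}R_k(-\lambda/48).$$

*Proof.* Part 1 follows from the definition. The zeros of $R_k$ and its expansion at $0$ give
$$R_k(t)=\prod_{j=1}^{k-1}(1-t/t_j),\qquad t_j=\sin^2\frac{j\pi}k\ge\frac4{k^2},\qquad\sum_j\frac1{t_j}=\frac{k^2-1}3\ge\frac{k^2}4.$$

For part 2, consider three ranges.

- If $-k^{-2}\le t\le0$, then $1+k^2|t|/4\le R_k\le e^{k^2|t|/3}\le\min\{3/2,1+k^2|t|\}$. This gives all the bounds.
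- If $0<t<4/k^2$, then $1/R_k\ge\prod_j(1+t/t_j)\ge1+k^2t/4$, so $p_k\ge k^2R_k/4$.
- If $t\ge4/k^2$, then $R_k\le1/4$, so $p_k\ge3/(4t)\ge3k^2R_k/4$.

On $[0,1]$, Markov's polynomial inequality gives $p_k\le\max|R_k'|\le k^2$.

For part 3, compare the two products factor by factor. Each ratio is at least $1$, and it is at least $5/4$ when $t_j\le\lambda/48$. This holds for $j\le k\sqrt\lambda/22$. ∎

For $0<\alpha\le\tau$, let $\mathcal U(\alpha)$ be the set of rescaled points at which $\|\nabla f\|<4\sqrt\kappa\,c\Gamma\alpha$. Lipschitz bounds on these sets are understood along segments.

**Lemma A.2**

1. *The function $F$ is $m$-PL in $y$, and $\mathcal U(\alpha)\supset\{\|\nabla F\|<4\alpha\}$. On $\mathcal U(\tau)$, the $xx$, $xy$ and $yy$ blocks of $\nabla^2F$ have norms at most $0.01$, $15\sqrt\kappa$ and $2m\kappa$.*
2. *The Hessian $\nabla^2F$ is $c'$-Lipschitz on $\mathcal U(\tau)$. For $a\in[a_*,1]$, it is $c'a^7$-Lipschitz on $\mathcal U(100a)$.*
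3. *If $\|g\|\le\alpha\le\tau$, there is a point $u_*=(x,y^*)$, with $y^*$ a maximizer, such that $\|u-u_*\|\le\|g_y\|/m$ and $[u,u_*]\subset\mathcal U(\alpha)$.*
4. *We have $100a_*\Gamma\le\epsilon$, $\ \tau\ge1/c$, $\ \hat\Delta/\tau^2=200\ell\Delta/G^2\ge1$ and $a_*^2\hat\Delta\ge1$.*

*Proof.* The chain rule gives
$$\nabla_xF=\frac{\nabla_xf}{c\Gamma},\qquad\nabla_yF=\frac{100\sqrt{200\kappa}\,\nabla_yf}{c\Gamma},\qquad\nabla^2F=D\nabla^2f\,D.$$
Since $c\Gamma\tau=G$, we have $\ell_1\|\nabla f\|\le\ell$ on $\mathcal U(\tau)$. Part 1 follows.

For part 3, note that $\|\nabla f\|\le c\Gamma\alpha$ and $\kappa\|\nabla_yf\|\le\sqrt\kappa\,c\Gamma\alpha/1400$. Now apply Lemma 4.2(1).

For part 2, first observe that
$$M\ge\ell^{1/2}\bar\rho(\epsilon)^{1/4}\epsilon^{-7/4}.\tag{7}$$
If $G<\epsilon$, this holds because the right side is at most $\ell/\epsilon^2$. Hence $\bar\rho(t)\le\ell^2t^7/\Gamma^8$ for $t=\epsilon$ and for $t\in[\epsilon,G]$.

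Put $t_*=\Gamma(\bar\rho(\epsilon)\epsilon/\ell^2)^{1/8}$, which lies in $[100a_*\Gamma,200a_*\Gamma]$. Then $t_*\le\epsilon$, and so $\bar\rho(\epsilon)=\ell^2t_*^8/(\epsilon\Gamma^8)\le\ell^2t_*^7/\Gamma^8$. Monotonicity and (3) give
$$\bar\rho(\min\{t,G\})\le\ell^2t^7/\Gamma^8\quad(t\ge t_*),\qquad\bar\rho(G)\le\ell^2/\Gamma.$$
The Lipschitz constant of $\nabla^2F$ on $\mathcal U(\alpha)$ is at most
$$\eta\|D\|^3\rho(4\sqrt\kappa c\Gamma\alpha)\le10^5c\Gamma\bar\rho(c\Gamma\alpha)/\ell^2.$$
For $\alpha=\tau$, use the bound on $\bar\rho(G)$. For $\alpha=100a$, use the other bound with $t=200a\Gamma$.

Part 4 follows from $t_*\le\epsilon$, from $\Gamma\le G\le\sqrt{\ell\Delta}$, and from (7) together with $\epsilon^3\le\bar\rho(\epsilon)\Delta^2$. ∎

The PL inequality for $F$ gives
$$\hat\Phi+\tfrac14\|\nabla F\|^2\le P\le\hat\Phi+\tfrac12\|\nabla F\|^2.\tag{8}$$

**Lemma A.3** *At an admissible point, any prescribed number $J$ of adaptively chosen Hessian-vector products can be simulated with one gradient call each, in the following sense. All answers are exact products with one symmetric matrix $H$, and*
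$$\|H-H_0\|,\ \|W-W_0\|,\ \|Q-Q_0\|\le\omega.$$

*Proof.* Orthonormalize the requested vectors as they arrive, obtaining $q_1,q_2,\dots$. For $h\le1/\Lambda$, let $z_j=(\nabla F(u+hq_j)-g)/h$. The segment stays in $\mathcal U(\tau)$, so $\|z_j-H_0q_j\|\le h/2$. Answer $q_j$ by
$$z_j+\sum_{i<j}(q_j^\top z_i-q_i^\top z_j)q_i,$$
and answer the original requests by linearity.

Afterwards, complete the $q_j$ to an orthonormal basis. Define a symmetric matrix $E$ in this basis by $E_{ij}=q_i^\top(z_j-H_0q_j)$ for $i\ge j$ with $q_j$ queried, and by zero on the unqueried block. The answers are products with $H=H_0+E$, and $\|E\|_F\le\sqrt J\,h$.

The matrices $W$ and $Q$ are polynomials in the blocks of $H$, with coefficients depending only on $\kappa$. On $\{\|H\|\le2\Lambda\}$ they are therefore Lipschitz, with a constant depending only on $\kappa$. A sufficiently small $h$, fixed in advance, gives the claim. ∎

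We apply this lemma separately to each round and to each clipped or final step. The matrix $H$ may depend on the random vectors drawn in the round, but $H_0$ does not.

### A.1 PROOF OF LEMMA 4.2

Fix $x$ and follow the flow $\dot y=\nabla_yf$. While $\phi=\Phi-f$ is positive,
$$\dot\phi=-\|\dot y\|^2\le-2\mu\phi,\qquad\frac d{dt}\sqrt\phi\le-\sqrt{\mu/2}\,\|\dot y\|.$$
The trajectory therefore has length at most $\sqrt{2\phi(0)/\mu}\le\|\nabla_yf(x,y)\|/\mu$, and it converges to a maximizer $y^*$.

Along $[y,y^*]$, both partial gradients change at rate at most $2\ell$ as long as $\ell_1\|\nabla_yf\|\le\ell$. Until this condition fails, $\|\nabla_yf\|\le3\kappa\|\nabla_yf(x,y)\|$. So it never fails, and part 1 follows.

Let $\bar y$ maximize $f(\bar x,\cdot)$, so that $C\succeq0$. Let $w$ be a unit eigenvector of $C$ with eigenvalue $\vartheta$. The PL inequality at $\bar y+tw$ gives $\vartheta^2\ge\mu\vartheta$ as $t\to0$. This proves the claim about the spectrum.

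Let $\Pi$ project onto the range of $C$. The implicit function theorem gives a $C^1$ map $y(x)\in\bar y+\operatorname{range}C$ with $y(\bar x)=\bar y$, such that $q=\nabla_yf(x,y(x))$ satisfies $\Pi q=0$.

By part 1, some maximizer $y^*$ lies within $\|q\|/\mu$ of $y(x)$. Hence $q=-\bar C(y(x)-y^*)$, where $\bar C$ is the average of $-\nabla^2_{yy}f$ over the segment. For $x$ near $\bar x$ we have $\|\bar C-C\|\le\mu/2$, so
$$\|q\|=\|(I-\Pi)(\bar C-C)(y(x)-y^*)\|\le\|q\|/2.$$
Thus $q=0$, and $\Phi(x)=f(x,y(x))$ by PL. It follows that $\nabla\Phi(x)=\nabla_xf(x,y(x))$, which is $C^1$.

Differentiating $q=0$ gives $B^\top=C\,y'(\bar x)$. This yields $\ker C\subset\ker B$ and the formula for $\nabla^2\Phi$. ∎

## B PROOF OF SECTION 4.4.1

Take $u_*$ from Lemma A.2(3), and let $H_*=\nabla^2F(u_*)$ have blocks $A_*,B_*,-C_*$. Let $\Pi$ project onto the range of $C_*$, and put $\mathcal N=\{0\}\times\ker C_*$. By Lemma 4.2, $\mathcal N\subset\ker H_*$ and $C_*\succeq m\Pi$. Lemma A.2 and Taylor expansion of $\nabla_yF$ at $u_*$ give
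$$\|H-H_*\|\le c',\qquad\|(I-\Pi)g_y\|\le c'\|g_y\|.$$
Everything below also applies with $H_0$ in place of $H$.

**A spectral gap.** Suppose $H_*s=-\vartheta s$ with $\vartheta>0$ and $s\ne0$. Then $s\perp\mathcal N$. Pairing the equation with $(s_x,-s_y)$ gives
$$(\vartheta-0.01)\|s_x\|^2+(m-\vartheta)\|s_y\|^2\le0.$$
So $H_*$ has no eigenvalue in $(-m,-0.01)$, and $H$ has none in $[-2,-0.02]$. In particular, $\|(I+H)s\|\ge0.98\|s\|$ for all $s$.

**Proof of Lemma 4.6.** Let
$$K=\begin{pmatrix}I&B\\B^\top&-C-I\end{pmatrix},\qquad\mathcal J=[B^\top,\,-I],\qquad s=Wv.$$
Direct substitution gives $Ks=v+(0,R_{k_0}(T/\Lambda)\mathcal Jv)$. The spectrum of $T$ lies in $[1/2,\Lambda]$, and $\mathcal J\mathcal J^\top\preceq2T$. By Lemma A.1(1), $\|R_{k_0}(T/\Lambda)\mathcal J\|^2\le2\Lambda/k_0^2$. Therefore
$$\|Ks-v\|\le0.01\|v\|.$$

Next,
$$\|s\|\|Ks\|\ge\langle(s_x,-s_y),Ks\rangle\ge(1-c')\|s\|^2+m\|\Pi s_y\|^2.$$
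Hence $\|s\|\le2\|v\|$ and $\|\Pi s_y\|\le0.02\|v\|$. We also have
$$Hs=Ks+((A-I)s_x,\ s_y),\qquad Zv=Ks+(As_x,\ 2s_y).\tag{9}$$
These identities give $\|HW\|\le4$ and $\|Z\|\le6$. With the spectral gap, they also give $0.99\|v\|\le\|Zv\|+2\|s\|\le3.05\|Zv\|$. The claims involving $Q$ follow from $Q=Z^\top HW$.

Finally, let $v_y$ be a multiple of $g_y$. We have $s_y=(Hs)_y-(Ks)_y$ and $(I-\Pi)(H_*s)_y=0$. Hence $\|(I-\Pi)s_y\|\le(0.01+3c')\|v\|$, and so $\|s_y\|\le0.04\|v\|$. Substituting in (9) proves the last two bounds. ∎

**An intrinsic measure of curvature.** Let $\theta(u)$ be the least $\theta\ge0$ such that $\nabla^2F(u)$ has no eigenvalue in $[-1/2,-\theta)$. At admissible points and at the points $u_*$, the spectral gap gives $\theta\le0.02$. For two such points whose Hessians differ by at most $1/4$, Weyl's inequality gives
$$\theta(u')\le\theta(u)+\|\nabla^2F(u')-\nabla^2F(u)\|.\tag{10}$$
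Since $Q_0=Z_0^\top H_0(I+H_0)^{-1}Z_0$, the bounds on $Z_0$ give
$$\theta/16\le\lambda\le37\theta.\tag{11}$$

## C PROOF OF SECTION 4.4.2

**Lemma C.1** *Let $u$ be admissible, and let $\nabla^2F$ be $\chi$-Lipschitz on $\mathcal U(\alpha)$. Put $\zeta=\omega+\chi\|v\|$. If $\zeta\le1$ and $\|g\|+\|HWv\|+2\zeta\|v\|<4\alpha$, then $[u,u+Wv]\subset\mathcal U(\alpha)$ and*
$$\|\nabla F(u+Wv)-g-HWv\|\le2\zeta\|v\|,$$
$$P(u+Wv)-P(u)\le b^\top v+\tfrac12v^\top Qv+2\zeta\|v\|(\|g\|+6\|v\|).$$

*Proof.* Put $s=Wv$. As long as the segment stays in $\{\|\nabla F\|<4\alpha\}$,
$$\|\nabla F(u+ts)-g-tHs\|\le\omega\|s\|+\chi\|s\|^2/2\le2\zeta\|v\|.$$
The hypothesis and continuity then rule out a first exit time.

The quadratic model of $F$ has error at most $\omega\|s\|^2/2+\chi\|s\|^3/6\le2\zeta\|v\|^2$. Add to it the expansion of $\frac12\|\nabla F(u+s)\|^2$ around $g+Hs$, and use $\|Hs\|\le4\|v\|$. ∎

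### C.1 PROOF OF LEMMA 4.7

*Clipped step.* Here $v=-\bar g/100$, so $0.01\le\|v\|\le\min\{\sqrt2,\|g\|/100\}$.

We claim that $g^\top\bar g\ge\frac12\|g\|\|\bar g\|$. This is clear without clipping. With clipping, it follows from $\|g\|\le\sqrt2\|g_x\|$, $\|\bar g\|\le100\sqrt2$ and $g^\top\bar g\ge100\|g_x\|$.

Lemma 4.6 now gives
$$b^\top v=g^\top Zv\le-0.37\|g\|\|v\|,\qquad\tfrac12v^\top Qv\le0.12\|g\|\|v\|.$$
Apply Lemma C.1 with $\alpha=\tau$ and $\zeta\le3c'$. The potential falls by at least $0.2\|g\|\|v\|\ge1/500$. The new $y$-gradient has norm at most $0.99\|g_y\|+0.06\|v\|\le100$.

*Curvature step.* We have $a^4/4\le\nu\le24$ and $\|g\|\le1\le11\|v\|$. Put $a'=\min\{1,\max\{a,\nu^{1/4}\}\}$. Then
$$a'\le\sqrt2\,\nu^{1/4},\qquad\|HWv\|\le4\|Qv\|\le32\nu^{1/4}\le72a'.$$
Apply Lemma C.1 with $\alpha=100a'$ and $\chi=c'a'^7$, so that $\zeta\le16c'\nu$. The new gradient has norm at most $74a'$. The change in $P$ is at most $(-\nu/2+34\zeta)\|v\|^2\le-\nu^{-1/2}/4$.

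*Long and short steps.* The step is $Wv'$, where $v'=\beta v$, $0<\beta\le1$ and $\|v'\|=\min\{r,\|v\|\}$. By (2),
$$b^\top v'+\tfrac12v'^\top Qv'\le(\beta-\beta^2/2)\,b^\top v\le-3\gamma\|v'\|^2,\qquad\|HWv'\|\le4\|b\|\le24a.$$
Also $\|g\|\le4\|b\|\le240\|v\|$ and $\|g\|\le400r$, so $\|g\|\le400\|v'\|$.

Apply Lemma C.1 with $\alpha=100a$ and $\zeta\le2c'\gamma$. The potential falls by at least $\gamma\|v'\|^2$, and the new gradient has norm at most $26a$. For a long step, $\gamma r^2=a^{-2}/400^2$.

For a short step, $g+HWv=Z^{-\top}(b+Qv)$ has norm at most $144\gamma r=0.36a$. So the new gradient has norm at most $a/2$. The Hessian changes by at most $2rc'a^7\le\gamma/8$. ∎

### C.2 PROOF OF LEMMA 4.8

Suppose $\|\nabla^2h\|\le L_0+L_1\|\nabla h\|$ and $L_1\|s\|\le1/2$. By Grönwall's inequality, $L_0+L_1\|\nabla h\|$ at most doubles along the step $s$. Hence
$$|h(z+s)-h(z)-\nabla h(z)^\top s|\le(L_0+L_1\|\nabla h(z)\|)\|s\|^2.\tag{12}$$
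By (12) and PL, an ascent lowers $\phi=\Phi-f$ by at least
$$\frac{\|\nabla_yf\|^2}{4(\ell+\ell_1\|\nabla_yf\|)}\ge\min\Big\{\frac\phi{4\kappa},\frac{\sqrt{2\mu\phi}}{8\ell_1}\Big\}.\tag{13}$$
In Line 1, the left side is also at least $\sigma^2/(8\ell)$.

*First pass through Line 1.* If $\|g_y\|\le100$, then $\phi\le G^2/\ell$, so $O(\kappa^2)$ ascents suffice. In the initial Reset, (13) brings $\phi$ below $\Delta$ within $O(N_0)$ ascents. After that, $O(\kappa^2\ell\Delta/G^2)$ more suffice.

*Line 2.* Let $q=\|\nabla_xf\|>G/4$. Lemma 4.2 gives
$$\|\nabla_xf-\nabla\Phi\|\le2\kappa\sigma=G/20\le q/5,\qquad\|\nabla^2\Phi\|\le2\kappa\ell+\ell_1\|\nabla\Phi\|.$$
Since $\ell_1\sigma/\ell\le1/160$, inequality (12) shows that $\Phi$ falls by at least
$$\frac\sigma\ell\Big(\frac45-\frac15-\frac6{800}\Big)q\ge\frac{G^2}{320\kappa\ell}.$$
In rescaled units this is $\Omega(\tau^2/\kappa)$. After the step, $\|\nabla_yf\|\le3\sigma$, so $\phi\le9\sigma^2/(2\mu)$. The next pass through Line 1 therefore takes at most $36\kappa$ ascents.

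*Line 3.* Initially $\phi\le\sigma^2/(2\mu)$, and by (13) each ascent multiplies $\phi$ by at most $1-1/(4\kappa)$. Before termination, $\phi\ge\sigma^2/(8\ell\tau^2)$. This line therefore costs $O(\kappa\log(4\kappa\tau^2))=O(\kappa^2+\tau^2)$ calls.

Both before and after Line 3, $\nabla_xf$ is within $G/20$ of $\nabla\Phi(x)$. So on exit $\|g_x\|\le0.35\tau$ and $\|g_y\|\le36$, whence $\|g\|\le\tau/2$. The decrease of $P$ follows from (8). ∎

## D PROOF OF SECTION 4.4.3

### D.1 PROOF OF LEMMA 4.9

*Step 1: a bottom eigenvector is visible in the $x$ block.* In this step, all matrices are built from $H_0$. Let $Q_0e_0=-\lambda e_0$ with $\|e_0\|=1$, and let $s=W_0e_0$. Write $s=s'+s''$ with $s''\in\mathcal N$ and $s'\perp\mathcal N$. Put $q(s)=s^\top H_0s+\|H_0s\|^2$.

By Lemma A.2, $\|H_0-H_*\|\le c'a^8\le c'\lambda$. Since $H_*s''=0$,
$$q(s')=q(s)-2(H_0s'')^\top(I+H_0)s+q(s'')\le-\lambda+30c'\lambda\le-\lambda/2.$$
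On the other hand, $q(s')\ge-\lambda\|W_0^{-1}s'\|^2$. So $\|W_0^{-1}s'\|^2\ge1/2$, and Lemma 4.6 gives $\|(I+H_0)s'\|\ge1/6$.

Because $s'_y$ lies in the range of $C_*$, we have $s_y'^\top Cs'_y\ge3\|s'_y\|^2$. Thus
$$0>q(s')=s_x^\top As_x+2s_y'^\top(H_0s')_y+s_y'^\top Cs'_y+\|H_0s'\|^2\ge-\tfrac12\|s_x\|^2+\|s'_y\|^2+\tfrac12\|H_0s'\|^2.$$
It follows that $\|(I+H_0)s'\|\le3\|s_x\|$, so $\|s_x\|\ge1/18$.

*Step 2: the random start.* Let $X=\sqrt n\,|s_x^\top\xi|/\|s_x\|$. The vector $s_x$ does not depend on $\xi$, so the standard bound for a coordinate of a uniform unit vector gives $\Pr(X\le t)\le t$.

Let $\beta$ be the norm of the component of $z$ in the eigenspaces of $Q$ with eigenvalues at most $-3\lambda/4$. Since $\|(Q+\lambda I)e_0\|\le\omega$, the component of $e_0$ outside those spaces has norm at most $4\omega/\lambda$. Using $\|z\|\le2$, we get
$$\beta\ge|s_x^\top\xi|-\omega-8\omega/\lambda\ge\frac X{36\sqrt n}\qquad\text{whenever }X\ge\delta_0a_*^2.$$

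*Step 3: the filter.* Split $w=R_k(Q/24)z$ as $w_-+w_+$, where $w_-$ corresponds to the eigenvalues at most $-\lambda/2$. Let $\alpha=R_k(-\lambda/48)$.

Suppose that $k$ is at least a large numerical multiple of $\lambda^{-1/2}\log(8/\beta)$. Lemma A.1 gives
$$\|w_-\|\ge8\alpha,\qquad\|w_+\|\le2\alpha,\qquad\|Qw_+\|\le2\max\{\alpha\lambda/2,\ 24/k^2\}=\alpha\lambda.$$
Consequently
$$w^\top Qw\le-\tfrac{15}{32}\lambda\|w_-\|^2\le-\tfrac\lambda4\|w\|^2,\qquad\|Qw\|\le(\lambda+\omega+\lambda/8)\|w_-\|\le2\lambda\|w\|.$$
So the test in Search is passed.

Hence, on the event $X\ge\delta_0a_*^2$, the search succeeds by degree $O(\lambda^{-1/2}\log(2n/X))$. For $c_1$ large, this is within the cap whenever $X\ge p$. This proves the first claim.

For the second claim, use $\mathbb E\log_+(1/X)\le1$. The event $X<\delta_0a_*^2$ contributes at most $a_*^2\cdot O(a_*^{-2}\log4n)$ products in expectation. This is within the bound because $\lambda\le24$. ∎

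### D.2 PROOF OF LEMMA 4.10

The final steps start from $\|g\|\le a_*$. By Lemmas 4.6 and C.1, each of them has length at most $2\|g_y\|$, changes $g$ by at most $5\|g_y\|$, and reduces $\|g_y\|$ by at least half. They therefore stay in $\mathcal U(100a_*)$ and end with $\|g\|\le11a_*$ and $\|g_y\|\le a_*/\kappa$.

Let $u_*$ be the point that Lemma A.2(3) associates with the last iterate. Then $\|\nabla\hat\Phi(x)\|=\|\nabla_xF(u_*)\|\le12a_*$. The whole path to $u_*$ has length at most $5a_*$, so (10) and (11) give $\theta(u_*)\le129a_*^4$.

For $\vartheta\in(\theta(u_*),1/2]$, both $H_*+\vartheta I$ and $C_*-\vartheta I$ are invertible. Hence so is the Schur complement
$$S(\vartheta)=A_*+\vartheta I+B_*(C_*-\vartheta I)^{-1}B_*^\top.$$
Since $B_*^\top$ maps into the range of $C_*$,
$$0\preceq B_*(C_*-\vartheta I)^{-1}B_*^\top\preceq(1-\vartheta/m)^{-1}B_*C_*^\dagger B_*^\top.$$
Thus $S(1/2)\succ0$, and by continuity $S(\vartheta)\succ0$ on the whole interval. Therefore
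$$\nabla^2\hat\Phi(x)=A_*+B_*C_*^\dagger B_*^\top\succeq A_*-(1-\vartheta/m)(A_*+\vartheta I)\succeq-2\vartheta I.$$

Let $\vartheta\downarrow\theta(u_*)$ and undo the scaling. This gives
$$\|\nabla\Phi\|\le12c\Gamma a_*\le\epsilon,\qquad\nabla^2\Phi\succeq-200\cdot258\,\ell a_*^4I\succeq-\sqrt{\bar\rho(\epsilon)\epsilon}\,I.\qquad∎$$

## E PROOF OF THEOREM 4.3

By Lemmas 4.7 and 4.8, the preconditioner is used only at admissible points, and $\|g\|\le a$ in every round. Between the initial Reset and the final steps, $P$ never increases. By (8), its total decrease is at most $\hat\Delta+\tau^2/8\le2\hat\Delta$.

It follows that there are $O(\hat\Delta)$ clipped steps and $O(\hat\Delta/\tau^2)$ Resets. The Resets together use $O(N_0+\hat\Delta+\kappa^2\hat\Delta/\tau^2)$ calls.

**Cost of the rounds.** Call a round *curved* if $\lambda\ge\gamma$, and *flat* otherwise. Give it the weight $\mathsf w=\max\{\lambda,\gamma\}^{-1/2}$.

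Conditionally on the past, the first Search of a round uses $O(\mathsf w\log4n)$ products in expectation. This follows from Lemma 4.9 in a curved round and from the cap in a flat one. Lines 2 and 3 of Sweep run only after that Search has failed. By the choice of $\pi_0$, their expected cost, apart from the final steps, is at most a constant times the cost of the failed Search. It therefore suffices to bound the expected total weight.

In a flat round, $Q/24\succeq-k^{-2}I$ for $k=2a^{-2}$. The vector $v$ of Line 2 satisfies $b+Qv=R_k(Q/24)b$. Applying Lemma A.1(2) in an eigenbasis of $Q$, with $k^2=4/\gamma$, gives all four inequalities (2). So a flat round always takes a step unless $a=a_*$. There are four kinds of round.

1. *Curved rounds.* With conditional probability at least $1/2$, a curvature step with $\nu\le2\lambda$ lowers $P$ by at least $\mathsf w/6$. The expected total weight is $O(\hat\Delta)$.
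2. *Flat rounds with a curvature step or a long step.* In a curvature step $\nu\le2\gamma$, so each such round lowers $P$ by $\Omega(\mathsf w)$. The total weight is $O(\hat\Delta)$.
3. *Flat rounds with a short step.* Within one sweep their weights grow geometrically. They sum to at most $2\gamma^{-1/2}$, where $\gamma$ belongs to the last of them. From that round until the step that ends the sweep, the Hessian changes by at most $\gamma/4$. By (10) and (11), $\lambda$ stays at most $37\cdot17\gamma$. The ending step thus lowers $P$ by $\Omega(\gamma^{-1/2})$. At most one sweep has no ending step. The total weight is $O(\hat\Delta+a_*^{-2})$.
4. *Flat rounds with no step.* These occur at level $a_*$. Here Search$(8\gamma,\delta_0)$ must fail, since $\nu\le\lambda+\omega<2\gamma$. Each such round therefore halts the algorithm with probability $\pi_0$. The expected total weight is at most $a_*^{-2}/\pi_0$.

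Put $N=a_*^2\hat\Delta\ge1$. The expected number of products is
$$O\big(\hat\Delta\log4n+a_*^{-2}\log(2nN/(c\delta))\big)=O\big(\hat\Delta\log(2n/\delta)\big),$$
because $a_*^{-2}\log N\le\hat\Delta$. Each product costs $O(\sqrt\kappa)$ calls, and the final steps cost $O(\sqrt\kappa\log2\kappa)$. Since $\hat\Delta=O(M\Delta)$, Lemma A.2(4) gives (4). In particular, the algorithm halts almost surely.

**Probability of error.** By Lemma 4.10, a wrong output requires both searches to fail in a round at level $a_*$ with $\lambda\ge8a_*^4$.

A failed first Search uses $\Omega(a_*^{-2}\log4n)$ products. By Markov's inequality, it therefore fails with probability $O(a_*^2\mathsf w)$. The second Search then fails with probability at most $\delta_0$.

Summing over curved rounds bounds the error probability by $O(a_*^2\hat\Delta\delta_0)=O(c\delta)$. The hidden constant does not depend on $c$, so this is at most $\delta$ for small $c$. ∎

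### E.1 PROOF OF COROLLARY 4.4

Let $G_0=\min\{\ell/(4\sqrt\kappa\ell_1),\sqrt{\ell\Delta}\}$. The hypothesis $\bar\rho(\epsilon)\epsilon\le\ell^2$ implies that $\bar\rho(\epsilon)^2/\ell^3$ is at most the right side of (7).

(a) Take $G=\min\{G_0,\ell/(\kappa^{5/8}\sqrt{\rho_1})\}$. The function $\bar\rho(t)^{1/4}t^{-7/4}$ is decreasing, and $\bar\rho(G)\le\bar\rho(\epsilon)+8\kappa^2\rho_1G$. Substitute in (3) and (4).

(b) Take $G=\min\{G_0,t_0/(4\sqrt\kappa)\}$ and substitute.

(c) Write $\mathcal C=\mathcal C(\epsilon)$, and take $G=\min\{G_0,\sqrt{\ell/\mathcal C}/(8\sqrt\kappa)\}$. If $G<\epsilon$, then $M\le2\ell/G^2$.

Otherwise, let $t\in[\epsilon,G]$ and $t'=4\sqrt\kappa\,t$. Then $\ell/t'^2>\mathcal C$, so (6) forces $\ell^{1/2}\rho(t')^{1/4}t'^{-7/4}\le\mathcal C$. At $t=G$, this also gives $\rho(t')^2/\ell^3\le\mathcal C$. In both cases, $M$ is at most a $\kappa$-dependent multiple of $\mathcal C+\ell/G_0^2$. ∎

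## F PROOF OF THEOREM 4.5

We use $f(x,y)=h(x)-\ell y^2/2$, started at the origin. Suppose that $h$ has an $\ell$-Lipschitz gradient, a $\rho(t)$-Lipschitz Hessian and gap at most $\Delta$. Suppose also that **$\nabla^2h$ is constant on $\{\|\nabla h\|\le t\}$**. Then $f$ satisfies Assumption 4.1. Indeed, levels up to $t$ in Definition 3.2 are covered by the last property, and higher levels by the monotonicity of $\rho$.

It suffices to show that finding $\|\nabla h\|\le t$ is hard for such $h$. We count the output as one more query.

**Case 1: $t\rho(t)\le c_2\ell^2$, for a small numerical constant $c_2$.** We use the hard distribution of H. Zhang et al. (2026, Theorem 3.1, Section 4.2 and Proposition 6.1), with target accuracy $t$. Under our hypothesis on $\Delta$, its members have the required Lipschitz constants and gap. An algorithm making at most a small numerical multiple of $\Delta\ell^{1/2}\rho(t)^{1/4}t^{-7/4}$ queries finds $\|\nabla h\|\le t$ with probability at most $1/3$.

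Each member is a block quadratic minus gated forcing terms. Their Lemma 5.4 defines a spectral-weight event, which can be made to hold for all blocks with probability at least $0.9$. On this event, their Lemma 6.3 and its proof show that wherever $\|\nabla h\|\le t$, every gate is fully open and every cutoff is in its linear range. At such points $\nabla^2h$ is the Hessian of the block quadratic.

These members therefore belong to our class. An algorithm as in the theorem succeeds on the distribution with probability at least $0.9\cdot2/3>1/3$, which gives the bound.

**Case 2: $t\rho(t)>c_2\ell^2$.** Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Let $\phi\ge0$ be smooth and compactly supported, with $\phi(z)=1+z$ on $[-1/4,1/4]$. On $\mathbb R^J$, define
$$V(z)=-\sum_{i=1}^Jz_i+\sum_{i=2}^J\psi(z_{i-1})\phi(z_i).$$
Its second and third derivatives are $O(1)$ in operator norm, and $\|\nabla V\|\le c_3\sqrt J$ for a numerical constant $c_3\ge1$.

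Put $R=2c_3\sqrt J$. Let $\varphi$ be a smooth, radial, 1-Lipschitz map that equals the identity on the ball of radius $R$. Choose it so that $\|\varphi\|\le2R$ and its $j$th derivative is $O(R^{1-j})$ for $j=2,3$. For a uniformly random matrix $U$ with orthonormal columns $u_1,\dots,u_J$, set
$$\bar h(x)=\tfrac12\|x\|^2+V(U^\top\varphi(x)).$$
The second and third derivatives of $\bar h$ are $O(1)$. Since $\bar h(0)=J-1$ and $\bar h\ge-J/2$, its gap is at most $2J$.

*Points of small gradient.* If $\|x\|\ge R$, then $\|\nabla\bar h\|\ge1$. Otherwise let $z=U^\top x$, and suppose that $i$ is the first index with $z_i\le1/2$. Then
$$u_i^\top\nabla\bar h=z_i-1+\psi'(z_i)\phi(z_{i+1})\le-1/2,$$
where the last term is absent if $i=J$. So $\|\nabla\bar h\|\le1/4$ forces $\|x\|<R$ and $z_i>1/2$ for every $i$. At such points $\nabla^2\bar h=I$.

*Hiding the last coordinate.* If $|z_i|<1/4$ for all $i\ge j$, then $V$ coincides near $z$ with $V_j(z)=V(z_1,\dots,z_j,0,\dots,0)$.

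Consider a modified run in which query number $j\le J$, at the point $x_j$, is answered using $V_j$. Then $x_j$ depends only on the algorithm's random seed and on $u_1,\dots,u_{j-1}$. For $i\ge j$, Chebyshev's inequality gives
$$\Pr\big(|u_i^\top\varphi(x_j)|\ge1/4\big)\le64R^2/(n-J).$$
Take $n$ to be a large multiple of $J^3$. With probability at least $0.9$, none of these events occurs. The modified and true runs then coincide, and all $J$ queries have $\|\nabla\bar h\|>1/4$.

*Scaling.* Let $h(x)=4ts\,\bar h(x/s)$, where $s$ is a large numerical multiple of $t/\ell$. Then $\nabla h$ is $\ell$-Lipschitz, and $\nabla^2h$ is Lipschitz with constant at most $c_2\ell^2/t\le\rho(t)$. The gap is at most $\Delta$ for $J=\lfloor\Delta/(8ts)\rfloor=\Omega(\ell\Delta/t^2)$. This proves the bound. ∎
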